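# Convergence, Relapse, and Escape in Surrogate-Based Promising Area Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-based promising area search interpolates shrinking ball estimates and moves to a minimizer of the interpolant. Its convergence theory assumes that the interpolants are uniformly Lipschitz. We ask where the iterates go when this assumption is replaced by an actual surrogate, the cubic radial basis function interpolant with an affine tail. The objective is Lipschitz on a convex body in $\mathbb R^d$, and the noise is bounded and nondegenerate. Iteration $k$ draws of order $k^t$ uniform samples, with of order $k^q$ per ball. We find two explicit thresholds $q_1<q_2$. Almost surely, whatever the objective, the iterates do not converge to an interior point if $q<q_2$, and they have a limit point on the boundary if $q<q_1$. The exponents used in the original experiments satisfy $q<q_1$ for every $d\le149$. When the minimization is kept a fixed distance inside the promising area, both thresholds are sharp. For $q<q_1$, the iterates are dense in the admissible region. For $q_1<q<q_2$, they have no limit but spend asymptotically all their time near local minimizers. For $q>q_2$, they converge to a local minimizer, under a condition that excludes ties.

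**Keywords:** promising area search • shrinking ball methods • radial basis functions • phase transition

## 1. Introduction

When a system can be evaluated only by noisy simulation, an optimization algorithm must reduce the noise and decide where to look next. The shrinking ball method (Baumert and Smith 2002, Andradóttir and Prudius 2010, Kiatsupaibul et al. 2018) handles the first task by averaging single observations at neighboring points. COMPASS (Hong and Nelson 2006) handles the second by sampling from a cell around the best solution. Surrogate methods (e.g., Gutmann 2001) instead use an interpolant to predict good solutions.

Fan and Hu (2018) combine these three devices in surrogate-based promising area search (SPAS). Their convergence theorem allows every polynomial schedule under which the balls shrink while the number of new observations per ball grows. It assumes that the surrogates interpolate the ball averages and share one Lipschitz constant. Their experiments use cubic radial basis functions, for which this assumption is not verified. Zhang and Hu (2022) later combined shrinking balls and surrogates in a different search method.

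In this paper, we ask where SPAS goes when the surrogate really is the cubic interpolant. The difficulty is that a ball average jumps whenever an observation crosses the boundary of the ball. If a jump falls between two unusually close sample points, the interpolant has a steep slope there and forms a narrow, deep well. Such wells occupy little volume, but a minimization step finds them.

Suppose that iteration $k$ draws of order $k^t$ points, with of order $k^q$ per ball. The answer is governed by

$$
q_1=\frac{d(t+1)-1}{d^2+1},\qquad q_2=\min\left\{\frac{t+1}{d},\ \frac{d(t+2)-1}{d^2+1}\right\}.\tag{1}
$$

Our results concern Lipschitz objectives and bounded, nondegenerate noise. For SPAS itself, Theorem 1 shows that the iterates cannot converge to an interior point when $q<q_2$. When $q<q_1$, they come arbitrarily close to the boundary of the feasible region, however steeply the objective rises toward it. Theorem 2 concerns a buffered version, in which the minimization stays a fixed distance inside the promising area. For this version we also prove the positive results above each threshold, the one above $q_2$ under a no-ties condition. We do not prove these positive results without the buffer.

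Kernel interpolation of raw noisy observations is known to generalize poorly in fixed dimension (Rakhlin and Zhai 2019, Li et al. 2023, Yang 2025). Here the interpolated values are already consistent on the promising area. Moreover, the interpolant selects the future sample points, and our conclusions concern the resulting trajectory. Our local error estimate follows the energy approach of Hangelbroek et al. (2010) and Hangelbroek (2012) for splines of integer order. The cubic kernel has fractional order in even dimensions, and we handle this with polynomial weights, as in the theory of localized matrices (Jaffard 1990).

Section 2 specifies the algorithm, and Section 3 contains the analysis. Section 4 evaluates the thresholds in some examples. Section 5 concludes.

## 2. Promising Area Search with Cubic Surrogates

The problem is to minimize $H(x)=\mathbb E[h(x)]$ over a compact convex set $\mathbb X\subset\mathbb R^d$ with nonempty interior. A simulation at $x$ returns $h(x)=H(x)+\xi(x)$.

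### 2.1. Notation

We write $B(x,r)$ for an open Euclidean ball and $\bar B(x,r)$ for its closure. For a convex set $K$, let $K^\rho=\{x\in K:B(x,\rho)\subseteq K\}$, so that $K^0=K$. Sampled points are called *nodes*. At iteration $k$, the average of $h$ over $\Gamma\cap B(x,r_k)$, for a set $\Gamma$ of nodes, is denoted by $\bar h_\Gamma(x)$.

### 2.2. Algorithm Description

*Step* 0. Choose $\delta>0$ and a buffer $\rho\in[0,\delta)$ such that $\mathbb X^\rho$ has nonempty interior. Put $V_0=\varnothing$, $P_0=\mathbb X$, and $k=1$.

*Step* 1. Draw a set $\Lambda_k$ of $N_k$ independent uniform points from $P_{k-1}$ and simulate once at each. For $x\in V_k=V_{k-1}\cup\Lambda_k$, put

$$
\tilde H_k(x)=\alpha_k\bar h_{V_k}(x)+(1-\alpha_k)\bar h_{\Lambda_k}(x).
$$

If $B(x,r_k)$ misses $\Lambda_k$, put $\tilde H_k(x)=\bar h_{V_k}(x)$.

*Step* 2. Interpolate $\tilde H_k$ on $V_k$ by

$$
S_k(x)=\sum_{v\in V_k}c_v|x-v|^3+(\text{an affine function}),\qquad \sum_vc_v=0,\quad\sum_vc_vv=0.
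$$

Until the nodes affinely span $\mathbb R^d$, use any continuous interpolant.

*Step* 3. Select, measurably, a minimizer $x_k^*$ of $S_k$ on $P_{k-1}^\rho$. Put

$$
P_k=\left\{z\in\mathbb X:\ (z-x_k^*)\cdot\frac{v-x_k^*}{|v-x_k^*|}\le\frac{|v-x_k^*|}{2}+\delta\ \text{ for all }v\in V_k\setminus\{x_k^*\}\right\}.
$$

Increase $k$ by one and return to Step 1.

The case $\rho=0$ is SPAS, with two details made explicit. Fan and Hu (2018) leave the empty average undefined, and we fall back on their other average. Their experiments display the cubic formula without an affine part, whereas we use the standard form of Gutmann (2001).

Put $\mathcal N(x)=\mathbb X^\rho\cap\bar B(x,\delta-\rho)$. Step 3 gives

$$
P_k\supseteq\mathbb X\cap\bar B(x_k^*,\delta),\qquad P_k^\rho\supseteq\mathcal N(x_k^*).\tag{2}
$$

Thus every $P_k$ is convex and contains a ball of fixed radius, and the sampling density on $P_k$ lies between two positive constants. By successive conditioning, any $j$ distinct draws have joint density at most $C^j$.

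## 3. Asymptotic Behavior of the Iterates

Let $\mathscr F_k$ be the history through iteration $k$. Let $\mathscr M$ consist of the points $x\in\mathbb X^\rho$ that minimize $H$ on $\mathcal N(x)$. These are local minimizers of $H$ on $\mathbb X^\rho$.

**Assumption 1 (A1).** *The function $H$ is Lipschitz on $\mathbb X$.*

**Assumption 2 (A2).** *Given $\mathscr F_{k-1}$ and $\Lambda_k$, the noises $\xi(x)$, $x\in\Lambda_k$, are independent and have mean zero. They satisfy $|\xi(x)|\le\mathscr B$ and have variance at least $\sigma^2>0$.*

**Assumption 3 (A3).** *$N_k=\Theta(k^t)$ and $r_k=\Theta(k^{-p/d})$, where $0<p<t$. Also, $\alpha_k\in[0,1)$ and $\alpha_k\to0$. We write $q=t-p$.*

**Assumption 4 (A4).** *Each $x\in\mathscr M$ is the only minimizer of $H$ on $\mathcal N(x)$.*

Assumptions A1–A3 are in force throughout. Assumption A4 is used only in Theorem 2(d). It holds, for example, if $H$ has a single local minimizer on $\mathbb X^\rho$.

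At iteration $k$, write $r=r_k$, $m=k^q$, $n=k^{t+1}$, and $\ell=n^{-1/d}$. Thus $\ell$ is the typical spacing of the nodes. Define

$$
a=\frac{t+1-dq-(1+q)/d}{d+1},\qquad b=\min\left\{\frac{t+1}d-q,\ a+\frac1{d+1}\right\}.
$$

Then $a$ has the sign of $q_1-q$, and $b$ has the sign of $q_2-q$. If $b>0$, then $b>a^+=\max(a,0)$. We also have

$$
nm^{-d}\ell/r=\Theta(k^{(d+1)a}),\qquad (r/\ell)^d=\Theta(km).\tag{3}
$$

The remaining errors are collected in

$$
\Delta_k=k^a+(mr)^{-1/2}+m^{-1/2}+r+\ell/r+\ell^{1/4}.
$$

Since $p-dq\le(d+1)a$, we have $(mr)^{-1/2}=O(k^{(d+1)a/(2d)})$. Hence $\Delta_k=O(k^{a^+})$, and $\Delta_k$ decays polynomially if $a<0$.

Fix $R>0$ and a sufficiently small $\epsilon>0$. We write $X_k\preceq Y_k$ if, almost surely, $X_k\le k^{C\epsilon}Y_k$ for all large $k$, uniformly in the points involved. Constants that multiply $\epsilon$ in an exponent depend only on $d,t,p$. Other constants may depend on all fixed parameters. The *well-sampled set* is

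$$
W_k=\{z:\ B(z,5R)\subseteq P_{j-1}\text{ for at least }k^{1-\epsilon}\text{ indices }j<k\}.
$$

We first bound the surrogate error on $W_k\cap P_{k-1}$. We then show that, for $q<q_2$, wells repeatedly appear at any prescribed well-sampled location. Finally, we use the fact that the search can only rarely visit places that are not well sampled.

The first lemma controls the ball averages. We say that $\Gamma$ *separates* $x$ and $x'$ if some point of $\Gamma$ lies in exactly one of $B(x,r)$ and $B(x',r)$.

**Lemma 1.** *Let $(\Gamma,M)$ be $(\Lambda_k,k^t)$ or $(V_k,n)$, and put $\mu=Mr^d$.*

*(a) If $E$ is a ball or a difference of two balls, with centers and radii in a fixed bounded range, then*
$$\#(\Gamma\cap E)\preceq1+M\operatorname{vol}E,\qquad \Big|\sum_{w\in\Gamma\cap E}\xi(w)\Big|\preceq(1+M\operatorname{vol}E)^{1/2}.$$

*(b) Every ball in $P_{k-1}$ of radius $u\ge k^{\epsilon-t/d}$ contains $\succeq k^tu^d$ points of $\Lambda_k$. For $z\in W_k$, every ball in $B(z,5R)$ of radius $u\ge\ell k^{(t+2)\epsilon}$ contains $\succeq nu^d$ nodes.*

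*(c) Suppose that $x,x'\in\mathbb X$, that $s=|x-x'|\le r$, and that $B(x,r)$ and $B(x',r)$ each contain $\succeq\mu$ points of $\Gamma$. Then $|\bar h_\Gamma(x)-H(x)|\preceq r+\mu^{-1/2}$ and*
$$
|\bar h_\Gamma(x)-\bar h_\Gamma(x')|\preceq\frac{\mathbf 1\{\Gamma\text{ separates }x,x'\}}{\mu}+\sqrt{\frac{s}{\mu r}}+s.
$$

**Proof.** (a) Fix $E$ and put $J=k^\epsilon(1+M\operatorname{vol}E)$. The density bound and Chernoff's inequality give $P(\#(\Gamma\cap E)>J)\le e^{-J/2}$ for large $k$. By Hoeffding's lemma, for each real $\lambda$,

$$
\mathbb E\exp\Big(\lambda\sum_{\Gamma\cap E}\xi-\tfrac12\lambda^2\mathscr B^2\,\#(\Gamma\cap E)\Big)\le1.
$$

So the probability that the count is at most $J$ and the absolute noise sum exceeds $k^\epsilon\sqrt J$ is at most $2\exp(-k^{2\epsilon}/(2\mathscr B^2))$. These bounds are summable over $k$ and over the polynomially many sets whose centers and radii lie on a grid of mesh $1/n$. Any other set differs from a grid set only within two grid shells of width $C/n$, and these contain $\preceq1$ nodes.

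(b) Each ball in question contains a grid ball of at least half its radius. A draw from a promising area that contains this grid ball hits it with conditional probability at least $cu^d$. In the first case there are $N_k$ such draws. In the second there are at least $n'=ck^{(1-\epsilon)(t+1)}$, and we use the first $n'$ of them. In both cases the number of hits dominates a binomial variable with mean at least $ck^\epsilon$. Chernoff's inequality and a union bound finish the argument.

(c) The first estimate follows from (a) and A1. For the second, use

$$
\bar h_\Gamma(x)-\bar h_\Gamma(x')=\frac{\sum_{w\in\Gamma}\big(\mathbf 1_{B(x,r)}(w)-\mathbf 1_{B(x',r)}(w)\big)\big(h(w)-\bar h_\Gamma(x')\big)}{\#(\Gamma\cap B(x,r))}.
$$

This vanishes unless $\Gamma$ separates the pair. The two differences of balls have volume at most $Cr^{d-1}s$. By (a) and the first estimate, the absolute value of the numerator is

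$$\preceq(1+\mu s/r)^{1/2}+(1+\mu s/r)(r+\mu^{-1/2}).$$

Divide by $\mu$ and use $s\le r$. □

We next describe the configurations that amplify jumps. A *close pair* is an ordered pair of distinct nodes $x,x'\in V_k$ with $u=|x-x'|/\ell\le1$. Let $v\ell$ be the minimum of $\ell$ and the diameters of all triples of nodes in $B(x,\ell)$. Define

$$
A(x,x')=u^{-1}v^{-1/2},\qquad Y_k(E)=\frac1m\max A(x,x').
$$

The maximum is over close pairs in $E$ separated by $\Lambda_k$, and it is zero if there are none. A *cluster* is a component of the graph that joins nodes at distance less than $\ell'=\ell k^{-\epsilon}$.

**Lemma 2.** *(a) Every close pair has $uv\succeq\ell$. Almost surely, cluster sizes are eventually bounded by a constant depending on $\epsilon$.*

*(b) For $z\in\mathbb X$, $L\ge1$, and $T\ge0$, the sum of $\min(A,T)$ over the close pairs in $B(z,L\ell)$ is $\preceq T+L^d$.*

*(c) For fixed $\gamma\ge a$ and large $k$,*
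$$P(Y_k(\mathbb X)\ge k^\gamma)\le Ck^{(d+1)(a-\gamma)}\log k.$$
*For fixed sets $E,E'$ at positive distance, $P(Y_k(E)\ge k^\gamma,\,Y_k(E')\ge k^{\gamma'})$ is at most the product of the two corresponding bounds.*

*(d) We have $Y_k(\mathbb X)\preceq k^b$. Every close pair separated by $V_k$ has $A/(km)\preceq k^a$.*

**Proof.** Fix dyadic $u_0,v_0\le1$. A close pair with $u\le u_0$ and $v\le v_0$ has a *witness* of at most four nodes. The witness consists of the pair and, if $v_0<1$, of two nodes $w,w'\in B(x,\ell)$ with $w\notin\{x,x'\}$ and $|w-w'|\le v_0\ell$. The node $w'$ may belong to the pair. Integrating the joint density bound, and using $n\ell^d=1$, bounds the expected number of witnesses by

$$
Cn(u_0v_0)^d.\tag{4}
$$

A separating point is distinct from these nodes because $r/\ell\to\infty$. Adding a separating point of $\Gamma$ to the witness therefore multiplies (4) by at most $CMr^{d-1}u_0\ell$.

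(a) Summing (4) over dyadic $v_0$ shows that $uv\le Ck^{-\epsilon}\ell$ occurs with probability $O(k^{-d\epsilon}\log k)$. The same bound holds with $V_{2k}$ in place of $V_k$, and it then covers all iterations in $[k,2k]$ at once. Sum over $k=2^j$. Next, the expected number of connected sets of $j+1$ nodes is at most $C_jnk^{-d\epsilon j}$, which is summable for large fixed $j$.

(b) For $\lambda\ge1$, sum (4) over dyadic $v_0$, with $u_0$ of order $\min(1,\lambda^{-1}v_0^{-1/2})$. Restricting $x$ to a fixed ball of radius $2L\ell$ gives the bound $\beta=CL^d\lambda^{-d}$ for witnesses of $A\ge\lambda$. The density bound factorizes over disjoint witnesses, so $J$ disjoint witnesses exist with probability at most $\beta^J/J!$.

Take $J=\lceil k^\epsilon(1+\beta)\rceil$ and a union bound over grid centers and dyadic $L,\lambda$. By (a), only $O(\log k)$ values of $\lambda$ matter. Every ball of radius $3\ell$ contains $\preceq1$ nodes, so each witness meets $\preceq1$ others. Hence the number of pairs with $A\ge\lambda$ is $\preceq1+L^d/\lambda$. Multiply by $\lambda$ and sum over dyadic $\lambda\le\max(1,T)$.

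(c) With a separating point, the same summation gives the bound

$$
Cn\lambda^{-(d+1)}Mr^{d-1}\ell\,\log(2\lambda).\tag{5}
$$

Take $M=k^t$ and $\lambda=mk^\gamma\geq 1$, and use (3). Witnesses for $E$ and $E'$ are disjoint for large $k$, which gives the product bound.

(d) Part (a) gives $Y_k(\mathbb X)\preceq1/(m\ell)$. Part (c) and the Borel–Cantelli lemma give $Y_k(\mathbb X)\preceq k^{a+1/(d+1)}$. Finally, (5) with $M=n$ and $\lambda=mk^{1+a+\epsilon}$ is $O(k^{-d-(d+1)\epsilon}\log k)$, which is summable. □

We now recall the variational theory of cubic interpolation (Duchon 1977). Let $\mathscr D$ be the space of functions whose second derivatives have locally integrable Fourier transforms and satisfy

$$\|f\|_*^2=\int|\omega|^{d-1}|\widehat{D^2f}(\omega)|^2\,d\omega<\infty.$$

This seminorm is equivalent to the Sobolev seminorm of order $\tau=(d+3)/2$. Write $\langle\cdot,\cdot\rangle_*$ for its bilinear form, and $[\,\cdot\,]_E$ for the Hölder-$\tfrac12$ seminorm on $E$. We use four standard facts.

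* **(F1)** A cubic interpolant $S$ belongs to $\mathscr D$, and $\langle S,f\rangle_*=0$ for every $f\in\mathscr D$ that vanishes at the nodes.
* **(F2)** We have $\|f(\cdot/\lambda)\|_*=\lambda^{-3/2}\|f\|_*$ and $[\nabla f]_{\mathbb R^d}\le C\|f\|_*$.
* **(F3)** If $f$ has compact support disjoint from the support of $g$, then $\langle f,g\rangle_*=c\iint f(x)g(y)|x-y|^{-2d-3}\,dx\,dy$. This is the off-diagonal kernel of $(-\Delta)^\tau$, and $c=0$ for odd $d$.
* **(F4)** There are $c_d,C>0$ such that $\|f\|_{W_2^\tau(B)}\le C|f|_{W_2^\tau(B)}$ on a unit ball $B$ whenever every point of $B$ is within $c_d$ of a zero of $f$ in $B$ (Narcowich et al. 2005).

Suppose that $f$ and $g$ are supported in balls of radius $\lambda$ whose centers are $D\lambda$ apart. Then (F2), (F3), and the Cauchy–Schwarz inequality give

$$
\sup|f|\le C\lambda^{3/2}\|f\|_*,\qquad|\langle f,g\rangle_*|\le C(1+D)^{-2d-3}\|f\|_*\|g\|_*.\tag{6}
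$$

The next lemma shows that dense nodes damp the influence of distant data. It requires no lower bound on the distance between nodes.

**Lemma 3.** *Put $\beta=d+5/4$. There are positive constants $c,C,\lambda_0$, depending only on $d$ and $R$, with the following property. Let $\lambda\le\lambda_0$, and let every point of $B(z,4R)$ be within $c\lambda$ of a finite set $V$. Let $g=g_\infty+\sum_jg_j$ be a finite sum in $\mathscr D$. Assume that $g_\infty$ vanishes on $B(z,R)$ and that $g_j$ is supported in $B(z_j,\lambda)$, where $z_j\in B(z,2R)$. Then the cubic interpolant $S$ of $g$ on $V$ satisfies*

$$
\lambda^{-3/2}|S(z)|+[\nabla S]_{B(z,\lambda)}\le C\Big(\lambda^\beta\|g_\infty\|_*+\sum_j\big(1+|z_j-z|/\lambda\big)^{-\beta}\|g_j\|_*\Big).
$$

**Proof.** Take a smooth nonnegative partition of unity $\phi_i(x)=\phi((x-z)/\lambda-i)$, $i\in\mathbb Z^d$, with $\phi$ supported in $B(0,\sqrt d)$. Put

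$$I=\{i:|i|\lambda\le3R\},\qquad Q_i=B(z+\lambda i,2\sqrt d\,\lambda),\qquad\phi_\infty=1-\sum_{i\in I}\phi_i.$$

A *family* is a collection $(f_i)_{i\in I\cup\{\infty\}}$ in $\mathscr D$ in which $f_i$ is supported in $Q_i$ for $i\in I$, and $f_\infty$ vanishes on $B(z,R)$. Grouping the $g_j$ by nearest grid point produces a family $(g_i)$. For a constant $L\ge1$ chosen below, set

$$
w_i=\left(1+\frac{\min\{|i|,R/(2\lambda)\}}L\right)^{-\beta},\qquad\|f\|_w^2=\sum_{i\in I\cup\{\infty\}}w_i^2\|f_i\|_*^2,
$$

where $|\infty|=\infty$. By (6) and Schur's test, $\|\sum w_if_i\|_*\le C\|f\|_w$, with $C$ independent of $L$.

We claim that any two families satisfy

$$
\Big|\Big\langle\sum f_i,\sum w_j^2f_j'\Big\rangle_*-\Big\langle\sum w_if_i,\sum w_jf_j'\Big\rangle_*\Big|\le\eta\|f\|_w\|f'\|_w,\tag{7}
$$

where $\eta=C/L+C_L\lambda^{1/4}$. The difference on the left is $\sum_{i,j}(w_j/w_i-1)\langle w_if_i,w_jf_j'\rangle_*$. For $i,j\in I$, we have $|w_j/w_i-1|\le CL^{-1}(1+|i-j|)^\beta$. Since $2d+3-\beta>d$, (6) and Schur's test bound these terms by the $C/L$ part of (7).

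A term pairing $i\in I$ with $\infty$ vanishes unless $|i|\lambda<R/2$. In that case, (F2) gives $|f_\infty'(y)|\le C|y-z|^{3/2}\|f'_\infty\|_*$, and (F3) gives

$$|\langle f_i,f_\infty'\rangle_*|\le C\lambda^{d+3/2}\|f_i\|_*\|f_\infty'\|_*.$$

The same holds with the two families exchanged. Since $\lambda^{2d+3}\sum_{|i|\lambda<R/2}(w_i/w_\infty)^2\le C_L\lambda^{1/2}$, the Cauchy–Schwarz inequality completes the proof of (7).

Now put $e=S-g$, $e_i=\phi_ie$, and $\psi=\sum w_i\phi_i$, so that $\psi e=\sum w_ie_i$. For $i\in I$, we have $w_ie_i=(w_i\phi_i/\psi)\,\psi e$. The derivatives of order $j$ of the multiplier $w_i\phi_i/\psi$ are bounded by $C_j\lambda^{-j}$, independently of $L$. Since $\psi e$ vanishes on $V$, the rescaled form of (F4) gives $\|w_ie_i\|_*\le C|\psi e|_{W_2^\tau(Q_i)}$. The balls $Q_i$ have bounded overlap, and $w_\infty e_\infty=\psi e-\sum_Iw_ie_i$. Therefore

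$$
\|e\|_w\le C\|\psi e\|_*,\tag{8}
$$

again with $C$ independent of $L$.

The function $f=\sum w_j^2e_j$ vanishes on $V$, so $\langle e,f\rangle_*=-\langle g,f\rangle_*$ by (F1). Applying (7) to both sides yields

$$
\|\psi e\|_*^2\le\eta\|e\|_w^2+(C+\eta)\|g\|_w\|e\|_w.
$$

Choose $L$ large and then $\lambda_0$ small. By (8), we obtain $\|e\|_w\le C\|g\|_w$. On $B(z,\lambda)$, the function $S$ equals the sum of $e_i+g_i$ over $|i|\le3\sqrt d$. By (F2) and (6), the left side of the asserted inequality is at most $C\|g\|_w$. This is at most $C\sum w_i\|g_i\|_*$, which gives the result. □

To apply Lemma 3, we extend the data one cluster at a time.

**Lemma 4.** *Every function $f$ on a cluster $\mathcal C$ has a smooth extension $g$, supported in $\bigcup_{x\in\mathcal C}B(x,\ell')$, with*

$$
\ell^{3/2}\|g\|_*\preceq\max_{\mathcal C}|f|+\max_{x\ne x'\in\mathcal C}A(x,x')|f(x)-f(x')|.
$$

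*In particular, $g$ vanishes at all other nodes.*

**Proof.** By Lemma 2(a), $\mathcal C$ has bounded size, and hence diameter less than $\ell$. Let $L$ be the Lipschitz constant of $f$. Let $D$ be the minimum of $\ell'$ and the diameters of all triples in $\mathcal C$. Fix a smooth function $\chi$, supported in the open unit ball, with $\chi(0)=1$.

Order the nodes $x_1,x_2,\dots$ so that, for $i\ge2$, the nearest earlier node $x_i'$ is at distance $s_i<\ell'$ from $x_i$. Put

$$
\chi_i(x)=\chi\left(\frac{x-x_i}{\max(s_i,D/2)}\right)\left(1+\frac{(x-x_i)\cdot(x_i-x_i')}{s_i^2}\right).
$$

Then $\chi_i(x_i)=1$. The second factor vanishes at $x_i'$, and the first vanishes at every other earlier node. Moreover, $\operatorname{Lip}\chi_i\le C/s_i$ and $\|\chi_i\|_*\le Cs_i^{-1}D^{-1/2}$.

Starting from $g_1=0$, choose $c_i$ so that $g_i=g_{i-1}+c_i\chi_i$ agrees with $f-f(x_1)$ at $x_1,\dots,x_i$. Comparing values at $x_i$ and $x_i'$ gives $|c_i|\le(L+\operatorname{Lip}g_{i-1})s_i$. By induction, $\operatorname{Lip}g_i\le C^iL$ and $\|g_i\|_*\le C^iLD^{-1/2}$.

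To the last $g_i$, add $f(x_1)\big(1-\prod_i(1-\chi((x-x_i)/\ell'))\big)$, whose seminorm is $\preceq|f(x_1)|\ell^{-3/2}$. The result follows because $D\ge k^{-\epsilon}v\ell$ for every pair in $\mathcal C$. □

These lemmas give an error bound that holds up to the edge of the promising area, wherever that edge is well sampled.

**Proposition 1.** *Uniformly for $z\in W_k\cap P_{k-1}$,*

$$
|S_k(z)-H(z)|+\ell^{3/2}[\nabla S_k]_{B(z,\ell)}\preceq Y_k(B(z,4R))+\Delta_k.
$$

**Proof.** Write $Y=Y_k(B(z,4R))$ and $f=\tilde H_k-H(z)$. The data $f$ are bounded, and their interpolant is $S_k-H(z)$. By Lemma 1(b), Lemma 3 applies with $\lambda=\ell k^{(t+3)\epsilon}$. For each cluster $\mathcal C$ meeting $B(z,2R)$, take the extension $g_{\mathcal C}$ of Lemma 4.

For a close pair at distance $s$, Lemma 2(a) gives

$$
A\sqrt{s/(mr)}\preceq(mr)^{-1/2},\qquad As\preceq\ell^{1/2}.
$$

Together with Lemmas 1(b), 1(c), and 2(d), this shows that every close pair in $B(z,4R)$ satisfies

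$$
A\,|\bar h_{V_k}(x)-\bar h_{V_k}(x')|\preceq\Delta_k.\tag{9}
$$

First consider clusters contained in $B(z,r/2)$. Since $P_{k-1}$ is convex and contains a ball of fixed radius, $P_{k-1}\cap B(z,r/2)$ contains a ball of radius $cr$. Thus Lemma 1(c) also applies to $\Lambda_k$ at the nodes of these clusters, and $\ell^{3/2}\|g_{\mathcal C}\|_*\preceq Y+\Delta_k$. There are $\preceq L^d$ clusters within $L\ell$ of $z$, and $\beta>d$. After multiplication by $\ell^{3/2}$, these clusters contribute $\preceq Y+\Delta_k$ to the bound in Lemma 3.

The other clusters meeting $B(z,2R)$ lie at distance at least $r/4$ from $z$. For a pair not separated by $\Lambda_k$, the difference in $f$ is at most the difference in $\bar h_{V_k}$. For a separated pair, the difference in $f$ is bounded and $A\le mY$. By (9), in either case,

$$A|f(x)-f(x')|\preceq\Delta_k+\min(A,mY).$$

By Lemma 2(b), the clusters at distance of order $L\ell$ therefore contribute

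$$
\preceq L^{-\beta}\big(L^d(1+\Delta_k)+mY\big).
$$

Summing over dyadic $L\ge cr/\ell$ and using (3) gives $\preceq\Delta_k+Y$.

Finally, Lemma 2(a) provides $s_0\succeq\ell^2$, with $s_0\le\ell$, such that distinct nodes are at least $s_0$ apart. Put $g_\infty=\sum f(x)\chi((\cdot-x)/s_0)$, summed over all remaining nodes. This function vanishes on $B(z,R)$, and (6) gives $\|g_\infty\|_*^2\le Cns_0^{-3}$. Hence $\ell^{3/2}\lambda^\beta\|g_\infty\|_*\preceq\ell^{d/2-1/4}\le\Delta_k$. □

The next proposition is the main step toward the negative results. It shows that a prescribed ball repeatedly contains a well deeper than anything in the rest of the well-sampled promising area. We use Lévy's extension of the Borel–Cantelli lemma (Shiryaev 1996): for adapted $Z_k\in[0,1]$, the series $\sum Z_k$ and $\sum\mathbb E[Z_k\mid\mathscr F_{k-1}]$ almost surely converge or diverge together.

**Proposition 2.** *Suppose that $q<q_2$, and put $\theta=(d+1)(a^+-a)\in[0,1)$. There is $C_0=C_0(d,t,p)$ such that the following holds for all small $\epsilon$. Fix a point $y$, and let $\mathcal K$ be a random set of iterations with $\{k\in\mathcal K\}\in\mathscr F_{k-1}$. For each $k\in\mathcal K$, assume that $B(y,6R)\subseteq P_{j-1}^\rho$ for $j=k$ and for at least $k^{1-\epsilon}$ indices $j<k$. Then, almost surely on $\{\sum_{k\in\mathcal K}k^{\epsilon-1}=\infty\}$,*

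$$
\sum_{k\in\mathcal K}k^{\theta+C_0\epsilon-1}\,\mathbf 1\{x_k^*\in B(y,6R)\text{ or }x_k^*\notin W_k\}=\infty.
$$

**Proof.** Let $\gamma\in(a^+,(a^++b)/2]$, to be chosen at the end. The constants $C_1,C_2,C_3$ below do not depend on $\gamma$. Put

$$
s=\ell k^{-\gamma}/m,\qquad\nu_k=n^2s^{d+1}r^{d-1},\qquad\pi_k=k^{(d+1)(a-\gamma)}.
$$

Then $ns^d\to0$, $n^2s^d\ge k^{d(b-\gamma)}$, and $N_k\nu_k=\Theta(\pi_k)$ by (3).

*There are many close pairs.* For $k\in\mathcal K$, at least $n'=ck^{(1-\epsilon)(t+1)}$ earlier draws came from areas containing $B(y,R)$. Reveal the first $n'$ such draws in order. In the first half, keep a draw if it lies in $B(y,R/4)$ and is more than $2s$ from those already kept. Each draw is kept with conditional probability at least $c$.

In the second half, match a draw to an unmatched kept point if their distance lies in $[s/2,s]$. While half of the kept points remain unmatched, this has conditional probability at least $cn's^d$. Chernoff's inequality, applied to each half, gives summable failure probabilities. Hence $V_{k-1}\cap B(y,R/2)$ contains $\succeq n^2s^d$ disjoint pairs with distances in $[s/2,s]$.

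*Some pair acquires a jump.* For each of these pairs, the lune $B(x,r)\setminus B(x',r)$ has volume of order $r^{d-1}s$. Let $O_k$ be the sum of the volumes of the intersections of two lunes, taken over all disjoint pairs of pairs in $V_{k-1}$ with distances at most $s$. The pairs whose lune contains a given point form a set of measure at most $Cr^{d-1}s^{d+1}$. The density bound thus gives $\mathbb EO_k\le C\nu_k^2$. By Bonferroni's inequality, the lunes of our pairs cover a subset of $P_{k-1}$ of volume at least $k^{-C\epsilon}\nu_k-O_k$.

Let $G_k$ be the event that some pair $x,x'\in V_{k-1}\cap B(y,R/2)$, at distance at most $s$, is separated by $\Lambda_k$ and satisfies

$$
|\tilde H_k(x)-\tilde H_k(x')|\ge\frac{\sigma(1-\alpha_k)}{2\,\#(\Lambda_k\cap B(x,r))}.\tag{10}
$$

Suppose that a new point $w$ lands in the lune of $x,x'$. Given the positions and all other noises, the difference in (10) is affine in $\xi(w)$, with coefficient at least $(1-\alpha_k)/\#(\Lambda_k\cap B(x,r))$. By A2 and the Paley–Zygmund inequality, $P(|\xi(w)-u|\ge\sigma/2)\ge c$ for every real $u$. Consequently, for large $k\in\mathcal K$,

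$$
P(G_k\mid\mathscr F_{k-1})\ge k^{-C_1\epsilon}\pi_k-CN_kO_k.
$$

Put $\omega_k=k^{(C_1+1)\epsilon-1}/\pi_k$. For small $\epsilon$ we have $\omega_k\le1$, because $(d+1)(b-a)\le1$ and $\gamma\le(a^++b)/2$. Also $\sum\omega_kN_k\mathbb EO_k<\infty$, because $\nu_k=O(k^{-t})$. Lévy's lemma now gives

$$
\sum_{k\in\mathcal K}\omega_k\mathbf 1_{G_k}=\infty.\tag{11}
$$

*Competing pairs are rare.* On $G_k$ we have $Y_k(B(y,R))\ge k^\gamma$. Put $\epsilon'=(C_1+2)\epsilon$. Let $F_k$ be the event that $G_k$ occurs together with at least one of

$$
Y_k(\mathbb X)\ge k^{\gamma+\epsilon'},\qquad Y_k(\mathbb X\setminus B(y,2R))\ge k^{a^++\epsilon'}.
$$

Lemma 2(c) gives $P(F_k)\le C\pi_kk^{-(d+1)\epsilon'}\log^2k$. Thus $\sum\omega_k\mathbf 1_{F_k}<\infty$ almost surely, and (11) remains true with $G_k\setminus F_k$ in place of $G_k$.

*The jump creates the deepest well.* Take a large $k\in\mathcal K$ at which $G_k\setminus F_k$ occurs. By Lemma 1(a), the right side of (10) is $\succeq1/m$. Somewhere between $x$ and $x'$, the derivative of $S_k$ along their line therefore has magnitude $\succeq1/(ms)=k^\gamma/\ell$.

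Since $x\in W_k\cap P_{k-1}$, Proposition 1 gives $[\nabla S_k]_{B(x,\ell)}\preceq k^\gamma\ell^{-3/2}$. For a suitable $C_2$, this directional derivative thus keeps its sign and half its magnitude throughout $B(x,\ell k^{-C_2\epsilon})$. That ball contains $x'$ when $\epsilon$ is small. The value $S_k(x)=\tilde H_k(x)$ is bounded, so moving downhill from $x$ gives

$$
\inf_{B(y,R)}S_k\le C-k^{\gamma-C_3\epsilon}.
$$

On the other hand, if $z\in W_k\cap P_{k-1}$ lies outside $B(y,6R)$, then $B(z,4R)$ misses $B(y,2R)$. After enlarging $C_3$, Proposition 1 gives $S_k(z)\ge-k^{a^++C_3\epsilon}$.

Choose $\gamma=a^++3C_3\epsilon$. Since $B(y,R)\subseteq P_{k-1}^\rho$, no such $z$ can be $x_k^*$. Finally, $\omega_k=k^{\theta+C_0\epsilon-1}$ with $C_0=C_1+1+3(d+1)C_3$. □

Proposition 2 allows the minimizer to fall in a poorly sampled region, where we have no error bound. When $q<q_1$, a counting argument disposes of this alternative.

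**Proposition 3.** *Suppose that $q<q_1$, and let $\mathbb X_0$ be a compact subset of the interior of $\mathbb X$. Almost surely, if $x_k^*\in\mathbb X_0$ for all large $k$, then every point of $\mathbb X^\rho$ is a limit point of $\{x_k^*\}$.*

**Proof.** Call a set $E$ *frequent* if $\sum_kk^{\epsilon-1}\mathbf 1\{x_k^*\in E\}=\infty$ for every $\epsilon>0$. A finite union is frequent only if one of its members is. Let $\mathcal E$ be the set of points all of whose neighborhoods are frequent. This set is closed and consists of limit points. It is nonempty by compactness. Since $\mathbb X^\rho$ is connected, it suffices to prove that $x\in\mathcal E$ implies $\mathcal N(x)\subseteq\mathcal E$.

Take rational $y$ and $R$ with $B(y,8R)\subseteq\mathcal N(x)$ and $5R<\operatorname{dist}(\mathbb X_0,\partial\mathbb X)$. We show that $B(y,6R)$ is frequent. This is enough, because $R$ can be arbitrarily small and such points $y$ are dense in $\mathcal N(x)$.

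Fix a partition of $\mathbb X_0$ into $J$ Borel cells of diameter at most $R$. For a cell $Q$, let $n_k(Q)=\#\{j\le k-2:x_j^*\in Q\}$. By (2), $n_k(Q)\ge k^{1-\epsilon}$ implies $Q\subseteq W_k$. Since each visit increases the count,

$$
\#\{k\le K:\ n_k(Q)<k^{1-\epsilon},\ \text{and }x_{k-1}^*\in Q\text{ or }x_k^*\in Q\}=O(K^{1-\epsilon}).\tag{12}
$$

Some frequent cell $Q_0$ meets $B(x,R)$. Whenever $x_{j-1}^*\in Q_0$, (2) gives $B(y,6R)\subseteq P_{j-1}^\rho$.

Choose arbitrarily small positive rationals $\epsilon_1<\dots<\epsilon_{J+2}$ with $\epsilon_{i+1}>C_0\epsilon_i$. At each iteration, one of the $J+1$ intervals $[k^{1-\epsilon_{i+1}},k^{1-\epsilon_i})$ contains none of the $J$ cell counts. Let $\mathcal K_i$ consist of the iterations at which the $i$th interval has this property, $x_{k-1}^*\in Q_0$, and $n_k(Q_0)\ge k^{1-\epsilon_1}$. Because $Q_0$ is frequent, (12) shows that $\sum_{k\in\mathcal K_i}k^{\epsilon_1/2-1}=\infty$ for some $i$.

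Apply Proposition 2 to this $\mathcal K_i$, with $\epsilon=\epsilon_i$ and $\theta=0$. If $k\in\mathcal K_i$ is large and $x_k^*\notin W_k$, then the cell of $x_k^*$ has count below $k^{1-\epsilon_i}$, and hence below $k^{1-\epsilon_{i+1}}$. By (12), these iterations contribute a finite amount to the divergent series of Proposition 2. Therefore

$$
\sum_kk^{\epsilon_{J+2}-1}\mathbf 1\{x_k^*\in B(y,6R)\}=\infty.
$$

Since $\epsilon_{J+2}$ is arbitrarily small, $B(y,6R)$ is frequent. All choices were made from fixed countable collections, so the exceptional events have total probability zero. □

We can now prove the main results. The first concerns SPAS without a buffer.

**Theorem 1.** *Suppose that A1–A3 hold and $\rho=0$. The following statements hold with probability one.*

*(a) If $q<q_2$, then $\{x_k^*\}$ does not converge to an interior point of $\mathbb X$.*

*(b) If $q<q_1$, then $\{x_k^*\}$ has a limit point on the boundary of $\mathbb X$.*

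**Proof.** (a) We argue for general $\rho$. Suppose that $x_k^*$ converges to an interior point $x$ of $\mathbb X$. Choose rational $y$ and $R$ such that

$$B(y,7R)\subseteq\mathcal N(x),\qquad|y-x|>7R,\qquad B(x,7R)\subseteq\mathbb X.$$

By (2), all large $k$ satisfy the sampling condition of Proposition 2. They also satisfy $x_k^*\in W_k\setminus B(y,6R)$. The series in that proposition is then finite, which has probability zero.

(b) Otherwise, the iterates eventually remain in $\mathbb X_0=\mathbb X^{1/j}$ for some integer $j$. By Proposition 3, every point of $\mathbb X$ is then a limit point, which is a contradiction. □

With a buffer, we can determine the behavior on both sides of each threshold.

**Theorem 2.** *Suppose that A1–A3 hold and $\rho>0$. The following statements hold with probability one.*

*(a) If $q<q_1$, then every point of $\mathbb X^\rho$ is a limit point of $\{x_k^*\}$.*

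*(b) If $q<q_2$, then $\{x_k^*\}$ does not converge.*

*(c) If $q>q_1$, then $K^{-1}\#\{k\le K:\operatorname{dist}(x_k^*,\mathscr M)\ge\eta\}\to0$ for every $\eta>0$.*

*(d) If $q>q_2$ and A4 holds, then $\{x_k^*\}$ converges to a point of $\mathscr M$.*

**Proof.** Part (a) is Proposition 3 with $\mathbb X_0=\mathbb X^\rho$. Part (b) follows from the proof of Theorem 1(a).

For the other parts, note that $B(x_k^*,\rho)\subseteq P_{k-1}$. Fix a small $\eta>0$. By Lemma 1(b), for large $k$ and every unit vector $e$, the ball $B(x_k^*+\eta e,\eta^2)$ contains a node. That node bounds the extent of $P_k$ along $e$ by $\delta+O(\eta)$. Since $\eta$ is arbitrary,

$$
\mathcal N(x_k^*)\subseteq P_k^\rho\subseteq\mathbb X^\rho\cap\bar B(x_k^*,\delta-\rho+o(1)).\tag{13}
$$

Take $R=\rho/10$. Call $k$ *familiar* if $|x_{j-1}^*-x_{k-1}^*|\le R$ for at least $k^{1-\epsilon}$ indices $j<k$. The familiar iterations have density one by (12). By (2) and (13), $P_{k-1}^\rho\subseteq W_k$ at all large familiar iterations.

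If $q>q_1$, then $a<0$, and Lemma 2(c) gives $\sum_kk^{-1}\mathbf 1\{Y_k(\mathbb X)\ge k^{a/2}\}<\infty$. By Kronecker's lemma, the iterations counted in this sum have density zero. For small $\epsilon$, Proposition 1 therefore yields a set $\mathcal G$ of density one along which

$$\sup_{P_{k-1}^\rho}|S_k-H|\to0.$$

If $q>q_2$, then $b<0$, and Lemma 2(d) allows us to take $\mathcal G$ to be the set of all familiar iterations.

Every limit point $(x,x')$ of $(x_{k-1}^*,x_k^*)$ along $\mathcal G$ satisfies

$$
x'\in\operatorname*{argmin}_{\mathcal N(x)}H.\tag{14}
$$

Indeed, (13) gives $x'\in\mathcal N(x)$. For $w\in\mathcal N(x)$ and $\lambda\in(0,1)$, the point $x_{k-1}^*+\lambda(w-x_{k-1}^*)$ is eventually admissible in Step 3 along the subsequence. Hence $H(x')\le H(x+\lambda(w-x))$, and we let $\lambda\to1$.

(c) By (14) and compactness, there is $c_\eta>0$ such that, along $\mathcal G$,

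$$
H(x_k^*)-H(x_{k-1}^*)\le o(1)-c_\eta\mathbf 1\{\operatorname{dist}(x_{k-1}^*,\mathscr M)\ge\eta\}.
$$

Sum over $k\le K$. The claim follows because $H$ is bounded and $\mathcal G$ has density one.

(d) Under A4, distinct points of $\mathscr M$ are more than $\delta-\rho$ apart, so $\mathscr M$ is finite. By A4 and continuity, there is $\eta\in(0,R/2]$ such that each $x^\circ\in\mathscr M$ is the unique minimizer of $H$ on $\mathcal N(x)$ whenever $|x-x^\circ|\le\eta$.

By (c), some $\bar B(x^\circ,\eta)$ is visited with positive upper density. Hence there are arbitrarily large $k$ at which this ball contains $x_{k-1}^*$ and at least $k^{1-\epsilon}$ earlier iterates. Such a $k$ is familiar, so (14) puts $x_k^*$ in the same ball once $k$ is large. Since $(k+1)^{1-\epsilon}\le k^{1-\epsilon}+1$, the same conditions hold at $k+1$. By induction, all later iterations are familiar and all later iterates lie in this ball. Then (14) gives $x_k^*\to x^\circ$. □

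Theorem 1 does not contradict the convergence theorem of Fan and Hu (2018). On the events $G_k$, the data have difference quotients $\succeq k^\gamma/\ell\to\infty$. When these events recur, no interpolating surrogate can satisfy their uniform Lipschitz assumption.

## 4. Examples

The values in this section are computed from (1). We have not run simulations.

Fan and Hu (2018) recommend taking $p$ close to $t$, and they use $t=0.5$ and $p=0.49$. Then $q=0.01$, and $q<q_1$ is equivalent to $d^2-150d+101<0$. This holds exactly for $1\le d\le149$. Table 1 gives the thresholds in the dimensions of their test problems.

**Table 1.** Thresholds for $t=0.5$

| $d$ | $q_1$ | $q_2$ | Values of $p$ with $q>q_2$ | $a$ at $p=0.49$ |
|---|---|---|---|---|
| 2 | 0.400 | 0.750 | none | 0.33 |
| 4 | 0.294 | 0.375 | $p<0.125$ | 0.24 |
| 10 | 0.139 | 0.150 | $p<0.350$ | 0.12 |

In dimensions one and two, $q>q_2$ is possible only if $t>1$, so the sample size must grow faster than linearly.

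For a concrete case, let $\mathbb X$ be the unit ball and $H(x)=L|x|^2$, with $L$ arbitrarily large. Use the exponents above, any $d\le149$, and any noise satisfying A2. Theorem 1(b) gives

$$\limsup_{k\to\infty}H(x_k^*)=\max_{\mathbb X}H\quad\text{almost surely}.$$

These conclusions are asymptotic. The wells constructed in Proposition 2 have depth about $k^a$, and the exponents in the last column are small. This slow growth may explain why the reported finite runs perform well.

## 5. Conclusions and Future Research

With cubic interpolation, consistent shrinking ball estimates are not enough to make promising area search converge. Under A1–A3, the unbuffered iterates cannot settle at an interior point when $q<q_2$, and they cannot stay away from the boundary when $q<q_1$. The buffered search has three phases. Its iterates are dense below $q_1$. Between the thresholds they concentrate near local minimizers without converging. Above $q_2$ they converge, provided that A4 holds.

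We have not proved convergence for $\rho=0$ and $q>q_2$. That would require control of the interpolant where the edge of the promising area meets a sparsely sampled region. We also do not determine the critical cases $q=q_1$ and $q=q_2$, or treat the tail-free interpolant and Markov chain sampling used in the original experiments. Finally, the wells come from the discontinuity of the ball weights, so it would be useful to know whether smooth weights restore convergence for every $0<p<t$.
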